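# Bayesian Optimisation with Factorially Decaying Regret at the Critical Smoothness, and Optimal Rates Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for noiseless Bayesian optimisation (BO) usually rest on the objective being quadratic near its maximum. This paper determines the optimal almost sure simple regret for all Matérn priors whose paths are not twice differentiable, that is, for smoothness $0<\nu\le2$, in every dimension. Let $N$ be the number of evaluations and $d$ the number of coordinates of the maximiser that are not at a bound. For $\nu<2$ the optimal regret is $\exp(-\Theta(N/(\ln N)^{d/(2\nu)}))$, so no algorithm converges exponentially. At $\nu=2$ it jumps to $N^{-(1+o(1))N/(d+1)}$, and the constant $1/(d+1)$ is exact. Explicit algorithms attain both rates. The lower bounds hold for all adaptive algorithms, and nothing is assumed about the shape of the maximum.

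## 1 Introduction

Let $f$ be an expensive function on $\mathcal X=[0,1]^D$ whose values can be observed exactly, one point at a time. After evaluations at $x_1,\dots,x_N$, the *simple regret* is
$$r_N=f^*-\max_{n\le N}f(x_n),\qquad f^*=\max_{\mathcal X}f .$$
In the Bayesian setting, $f$ is a sample from a Gaussian process (GP), most often with a Matérn kernel of smoothness $\nu$.

For smooth priors and a quadratic maximum, de Freitas et al. (2012) obtained regret $\exp(-cN/(\ln N)^{D/4})$ by branch and bound. Tree-based methods (Munos, 2011; Wang et al., 2014; Kawaguchi et al., 2015) avoid their dense lattices. The BOO algorithm of Tran-The et al. (2021) lets the branch factor of the tree grow as a power of $N$ while spending one evaluation per expansion. Its stated rate is $N^{-c\sqrt N}$, for $\nu>4+D/2$.

BOO thus proposes that one evaluation can shrink the region around the optimum by a power of $N$. This raises a question about the problem itself: *by what factor can an evaluation shrink that region, and for which priors is the factor a power of $N$?* We show that a power of $N$ first becomes possible at $\nu=2$, and we find that power. The contributions are as follows.

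- **The exact critical rate.** For $\nu=2$, the optimal regret satisfies
$$\ln(1/r_N)=\frac{N\ln N}{d+1}+O(N\ln\ln N)\quad\text{almost surely.}$$
This is faster than the rates above, although the paths are not twice differentiable.
- **The optimal rate for every rougher prior.** For $\nu<2$, including the common choices $1/2$ and $3/2$, the optimal $\ln(1/r_N)$ has order $N/(\ln N)^{d/(2\nu)}$.
- **The geometry behind both rates.** The first $L$ levels of a dyadic tree contain only $O(L)$ near-optimal cells, except with probability $O(e^{-cL})$. At $\nu=2$, the curvature of $f$ at distance $e^{-k}$ from its maximum is $k^{1/2+o(1)}$.

## 2 Related Works

The closest results concern Brownian motion on an interval, which locally resembles the case $\nu=1/2$, $D=1$. Calvin (2007) proved an error lower bound $\exp(-cN/\ln N)$, and Calvin et al. (2017) attained every polynomial rate. Grill et al. (2018) reached accuracy $\varepsilon$ with $O(\ln^2(1/\varepsilon))$ expected evaluations, under the stronger demand that the failure probability also be $\varepsilon$. They count near-optimal points using Brownian meanders, a tool that is unavailable for general Matérn fields.

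Optimistic optimisation converges quickly when each level has boundedly many near-optimal cells (Munos, 2011; Bartlett et al., 2019). That property is a hypothesis in those works. We prove an averaged form of it for GP samples. Grosse et al. (2022) also apply optimistic search to GP samples.

In the non-Bayesian setting, $f$ ranges over a ball of a reproducing kernel Hilbert space (RKHS), and the minimax simple regret is polynomial (Bull, 2011). Recent results of Wang et al. (2026) and Liu (2027) belong to that setting. The critical smoothness in the latter concerns cumulative regret and differs from ours.

Several ingredients are borrowed. Algorithm 1 follows the optimistic principle of Munos (2011). Algorithm 2 reuses a finite-difference Hessian, in the manner of Shamanskii (1967) and Doikov and Grapiglia (2023). Lemma 1 is a standard atomic estimate (Frazier and Jawerth, 1985). Theorem 1 uses a Peierls-type counting argument from statistical physics. Cameron–Martin shifts were used to study Gaussian maxima by Molchan (1999).

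## 3 Preliminaries

**Bayesian Optimisation.** The Matérn process on $\mathbb R^D$ is the centred stationary GP with spectral density proportional to $(\kappa^2+|\xi|^2)^{-\nu-D/2}$, where $\kappa>0$. Its RKHS $(\mathcal H,\|\cdot\|)$ is the Sobolev space $H^{\nu+D/2}$ with an equivalent norm.

An algorithm chooses each $x_n\in\mathcal X$ as a measurable function of earlier observations and an independent seed. Let $\mathcal F_n$ be generated by the seed and the first $n$ observations, and let $\mu_n$ be the posterior mean. For $\phi\in\mathcal H$, we write $\langle\phi,f\rangle$ for the associated Gaussian variable, of variance $\|\phi\|^2$.

We use the following standard facts (Bogachev, 1998; Adler and Taylor, 2007).

- **(G1)** Given $\mathcal F_n$, the field is Gaussian with covariance dominated by the prior covariance. If $\phi\in\mathcal H\setminus\{0\}$ vanishes at $x_1,\dots,x_n$, then $\operatorname{Var}(\Lambda f\mid\mathcal F_n)\ge(\Lambda\phi)^2/\|\phi\|^2$ for every bounded linear functional $\Lambda$ on $\mathcal H$.
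- **(G2)** For $\phi\in\mathcal H$ and a measurable set $E$, $\ \mathbb P(f\in E-\phi)=\mathbb E\big[1_E(f)e^{\langle\phi,f\rangle-\|\phi\|^2/2}\big]$.
- **(G3)** Call an almost surely finite countable supremum $S(f)=\sup_i|\langle\phi_i,f\rangle|$ a *seminorm*. Put $\sigma_S=\sup_{\|\phi\|\le1}S(\phi)$. Then $\sigma_S\le2\,\mathbb ES$ and $\mathbb P(S>\mathbb ES+t)\le e^{-t^2/(2\sigma_S^2)}$.
- **(G4)** Let $X$ be a centred Gaussian field on a bounded cube or ball, with $X_0=0$ and $\mathbb E|X_u-X_{u'}|^2\le K|u-u'|^\gamma$. Then $\mathbb E\sup|X|$ is bounded in terms of $K$, $\gamma$ and the domain.

**Hierarchical Partition.** A $d$-dimensional face $\mathcal Y$ of $\mathcal X$ is identified with $[0,1]^d$, and $\mathcal X$ itself counts as a face. The restriction of $f$ to the affine hull of a face is again Matérn with smoothness $\nu$. A *cell of depth $h$* is a closed dyadic subcube of $\mathcal Y$ of side $2^{-h}$, and it has $2^d$ children. For a cell $A$, we write $h(A)$ for its depth and $3A$ for the concentric closed cube with three times its side.

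## 4 Proposed Algorithms

### 4.1 Motivation

At distance $s$ from the maximum, the unexplored part of $f$ fluctuates by about $s^\nu$. When $\nu<2$, the gap $f^*-f$ has the same order, so each of $L$ scales could hide a higher point. Excluding all of them takes about $(\ln L)^{d/(2\nu)}$ evaluations per scale.

When $\nu=2$, each scale adds a term of order one to the Hessian. After $k$ scales the curvature has size $\sqrt k$, while the unexplored fluctuation still has relative size one. A Newton step then divides the error by $\sqrt k$ and costs $d+1$ evaluations.

### 4.2 The algorithms

Each routine works on one face $\mathcal Y$ and uses only its own observations. On a vertex, a routine just evaluates that vertex.

> **Algorithm 1** ($\nu<2$). To *open* a cell $A$, evaluate $f$ at its vertices, let $x_A$ maximise the resulting posterior mean over $A$, and evaluate $f(x_A)$. Open the root. For $p=1,2,\dots$:
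> 1. Select the leaf maximising $U_p(A)=f(x_A)+\beta_p^{1/2}2^{-\nu h(A)}$, where $\beta_p=C_\beta\ln(p+1)$.
> 2. Split it and open its children.

Here $C_\beta$ is a sufficiently large constant depending on the kernel and on $D$.

> **Algorithm 2** ($\nu=2$). For cycles $j=1,2,\dots$:
> 1. Evaluate $f$ at the centre of a shallowest leaf and split that leaf. Let $y_0$ be the best point so far.
> 2. Put $\epsilon_j=4^{-j^2}$, and let $g$ denote the difference gradient with step $\epsilon_j$. Put $s=\min\{\tfrac14,\max(|g(y_0)|,\epsilon_j^{1/4})\}$ and $m=\lceil\ln\ln(1/s)\rceil$.
> 3. Let $B$ be minus the difference Hessian at $y_0$ with step $s$. If it is singular, use $B=I$.
> 4. Put $y_{l+1}=\Pi_{\mathcal Y}(y_l+B^{-1}g(y_l))$ for $0\le l<m$, and evaluate $f(y_m)$.

**Function Sampling.** The map $\Pi_{\mathcal Y}$ is the Euclidean projection. Differences with step $s$ use coordinate vectors $u_i$ of length $s$ pointing towards the centre of $\mathcal Y$, with ties broken arbitrarily. They are
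$$\pm\frac{f(y+u_i)-f(y)}s,\qquad \pm\frac{f(y+u_i+u_{i'})-f(y+u_i)-f(y+u_{i'})+f(y)}{s^2}.$$
The signs make them exact for linear and quadratic functions respectively. A cycle costs $m(d+1)+O(1)$ evaluations.

**Choice of Face.** For $\nu<2$, the copies of Algorithm 1 on the $3^D$ faces take turns to evaluate.

For $\nu=2$, keep one copy of Algorithm 2 per face and proceed in rounds $i=1,2,\dots$. If $i$ is a perfect square, run one cycle on $\mathcal X$. Then make active the smallest face containing $\Pi_{\mathcal X}(y_0+g(y_0))$. In every other round, run one cycle on the active face.

## 5 Convergence Analysis

### 5.1 Assumptions

The only assumption is that $f$ is a continuous sample from the Matérn process. It almost surely has a unique maximiser on each face (Kim and Pollard, 1990, Lemma 2.6).

Constants $C,c>0$ are deterministic and depend only on the kernel and on $D$. The point from which a statement holds "for all large $N$" may depend on the sample. Proofs not given in this section are in the Supplementary Material.

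**Lemma 1.** *Fix a family of smooth functions supported in a common ball, with derivatives of each order uniformly bounded. Let $\phi_i(x)=2^{-\nu h_i}\psi_i(2^{h_i}(x-z_i))$, where each $\psi_i$ belongs to the family and each $h_i\ge0$ is an integer. Suppose that centres $z_i$ with the same $h_i=h$ are $2^{-h}$-separated. Then $\|\sum a_i\phi_i\|^2\le C\sum a_i^2$, where $C$ also depends on the family.*

**Lemma 2.** *Let $\nu<2$.*

*(a) If $A$ is an $\mathcal F_n$-measurable cube of side $s$ whose vertices have been evaluated, then*
$$\mathbb P\big(\sup\nolimits_A|f-\mu_n|>(C+t)s^\nu\mid\mathcal F_n\big)\le e^{-ct^2}.$$

*(b) Put $W_h(x)=2^{\nu h}\sup_{|y|_\infty\le2^{-h}}|f(x+y)+f(x-y)-2f(x)|$. With probability at least $1-e^{-L}$, we have $\sum_{h=1}^{2L}W_h(x)\le C_1L$ for all $x\in\mathcal X$.*

Sections 5.2 and 5.3 concern a fixed face $\mathcal Y$ of dimension $d\ge1$. There, $f^*$, $x^*$ and derivatives refer to the restriction of $f$ to that face.

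### 5.2 The expansion set and its size

**Definition 1.** The *expansion set* $I_h(\lambda)$ consists of the cells of depth $h$ that contain a point $x$ with $f(x)\ge f^*-\lambda2^{-\nu h}$.

**Theorem 1 (Size of the Expansion Sets).** *Let $\nu>0$ and $L\ge1$. With probability at least $1-Ce^{-cL}$,*
$$\sum_{h=0}^L|I_h(\lambda)|\le C\lambda^{d/\nu}L\qquad\text{for all }\lambda\ge1 .$$

### 5.3 The curvature at the critical smoothness

For $\nu=2$, the spectral density gives $\mathbb E|\nabla f(x)-\nabla f(y)|^2\le Cs^2\ln(1/s)$ for $s=|x-y|\le1/2$. By Dudley's modulus of continuity theorem, almost surely $f$ is $C^1$ and, uniformly on $\mathcal X$ for small $s$,
$$|\nabla f(x)-\nabla f(y)|\le s\ln^2(1/s).\tag{1}$$
This holds for the full gradient as well as for the gradient along a face.

**Theorem 2 (Curvature at the Maximum).** *Let $\nu=2$ and $w_k=\lceil\ln^3k\rceil$. Almost surely, if $x^*$ is interior to $\mathcal Y$, there are symmetric matrices $H_k$ such that, for all large integers $k$,*
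$$\frac{\sqrt k}{\ln^3k}\,I\preceq H_k\preceq\sqrt k\,\ln k\;I,\tag{2}$$
$$|\nabla f(x^*+y)+H_ky|\le\ln^4k\cdot\max(|y|,e^{-k-w_k})\quad\text{for }|y|\le e^{-k}.\tag{3}$$

For small $y\neq0$, take $k=\lfloor\ln(1/|y|)\rfloor$. Using (3) directly, and then integrating it along a ray, gives
$$2|y|\le|\nabla f(x^*+y)|\le2\sqrt k\,\ln k\,|y|,\qquad |y|^2\le f^*-f(x^*+y)\le k|y|^2.\tag{4}$$

### 5.4 Bounding the simple regret

Now let $x^*$ be the maximiser on $\mathcal X$. Let $d$ be the dimension of the face that contains $x^*$ in its relative interior. If $d=0$, both algorithms reach zero regret in finite time, so we consider $d\ge1$.

In the lower bounds, a different algorithm may be used for each budget $N$. This covers methods such as BOO that know their budget in advance.

**Theorem 3 (Regret Below the Critical Smoothness).** *Let $0<\nu<2$. Each of the following holds almost surely on $\{d\ge1\}$, for all large $N$.*

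*(a) Algorithm 1 satisfies $r_N\le\exp\big(-cN/(\ln N)^{d/(2\nu)}\big)$.*

*(b) Any given algorithm satisfies $r_N\ge\exp\big(-CN/(\ln N)^{d/(2\nu)}\big)$.*

*Proof of (a).* Consider the copy on a fixed face. Apply Lemma 2(a) to the $n$-th opened cell $A$, with $t=C\sqrt{\ln n}$. By Borel–Cantelli, for all but finitely many $n$,
$$\max\nolimits_Af-f(x_A)\le C\sqrt{\ln n}\;2^{-\nu h(A)}.$$
At step $p$ there are at most $1+2^dp$ cells. The finitely many exceptions are eventually absorbed because $\beta_p\to\infty$. So from some step $p_0$ on, $U_p(A)\ge\max_Af$ for every leaf.

Now take the face of $x^*$. A cell selected at a step $p\ge p_0$ has $U_p(A)\ge f^*$, and hence
$$f^*-f(x_A)\le\beta_p^{1/2}2^{-\nu h(A)}.$$
The cells selected in steps $p_0,\dots,p$ are therefore distinct members of the sets $I_h(\beta_p^{1/2})$. Let $L_p$ be their greatest depth, which tends to infinity. Theorem 1 and Borel–Cantelli give $p-p_0\le C\beta_p^{d/(2\nu)}L_p$ for large $p$. The regret is at most $\beta_p^{1/2}2^{-\nu L_p}$, and $N$ evaluations allow $p\ge cN$ steps. ∎

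**Theorem 4 (Exact Regret at the Critical Smoothness).** *Let $\nu=2$. Each of the following holds almost surely on $\{d\ge1\}$, for all large $N$.*

*(a) Algorithm 2 satisfies $\ln(1/r_N)\ge\dfrac{N\ln N}{d+1}-CN\ln\ln N$.*

*(b) Any given algorithm satisfies $\ln(1/r_N)\le\dfrac{N\ln N}{d+1}+CN\ln\ln N$.*

**Remark 1.** Suppose that within $N$ evaluations an algorithm samples a cell of side $a^{-N}$ containing $x^*$. On average, each evaluation has then divided every side by $a$. For $\nu<2$, Theorem 3 and the Hölder continuity of $f$ force $a\to1$. For $\nu=2$, the proof of Theorem 4 gives $a\le N^{1/(2d+2)+o(1)}$, and Algorithm 2 approaches $x^*$ at that speed.

**Remark 2.** As $\nu\uparrow2$, the exponent $d/(2\nu)$ tends to the exponent $d/4$ of de Freitas et al. (2012). Their rate is thus the limiting form of the optimal rough rates, but it is already suboptimal at $\nu=2$. For $\nu>2$, classical superlinear theory applies at a nondegenerate maximum, and we do not treat that range.

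## 6 Conclusion

We have determined the optimal almost sure regret of noiseless BO for all Matérn priors with $\nu\le2$. A branch factor that is a power of $N$ cannot be sustained below $\nu=2$, and at $\nu=2$ its best exponent is $1/(2d+2)$ per evaluation.

The results are asymptotic, assume exact arithmetic and count only evaluations. In particular, Algorithm 1 is not charged for maximising the posterior mean over a cell. The leading constant for $\nu<2$ is not determined here.

# Supplementary Material

## A. Proofs of Lemmas 1 and 2

*Lemma 1.* Put $t=\nu+D/2$. Let $g_h$ be the sum of the terms with $h_i=h$, and let $b_h^2$ be the sum of their $a_i^2$. The supports of these terms have bounded overlap, so
$$\|g_h\|_{H^q}\le C2^{h(q-t)}b_h$$
for integers $0\le q\le t+2$. Hölder's inequality in Fourier space extends this to real $q\in[0,t+1]$. For $h\le h'$,
$$|\langle g_h,g_{h'}\rangle_{H^t}|\le\|g_h\|_{H^{t+1/2}}\|g_{h'}\|_{H^{t-1/2}}\le C2^{-(h'-h)/2}b_hb_{h'}.$$
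Summing over $h$ and $h'$ proves the lemma. ∎

*Lemma 2.* Let $A=z+s[0,1]^D$, and let $\ell_Af$ be the affine interpolant of $f$ at $z$ and its neighbouring vertices. The field $X_u=s^{-\nu}(f-\ell_Af)(z+su)$ has spectral multiplier
$$m_u(\xi)=e^{iu\cdot\xi}-1-\sum\nolimits_ju_j(e^{i\xi_j}-1),$$
against a density at most $C|\xi|^{-2\nu-D}$. The difference $|m_u-m_{u'}|$ is at most $C|u-u'||\xi|^2$ for $|\xi|\le1$, and at most $C(|u-u'||\xi|)^{\nu/2}$ otherwise. Since $\nu<2$, we get $\mathbb E|X_u-X_{u'}|^2\le C|u-u'|^\nu$. By (G4),
$$\mathbb E\sup\nolimits_A|f-\ell_Af|\le Cs^\nu.\tag{5}$$

By (G1), the same increment bound holds conditionally for $f-\mu_n$, whose interpolant is zero. Facts (G4) and (G3) give (a).

For (b), fix nested cells $A_1\supset\dots\supset A_{2L}$ of $\mathcal X$ with $h(A_h)=h$. Put $S=\sum_h\sup_{A_h}W_h$. Second differences annihilate affine functions, so (5) on the cubes $3A_h$ gives $\mathbb ES\le CL$.

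Split $\phi\in\mathcal H$ into orthogonal pieces $\phi_j$ with frequencies $2^{j-1}<|\xi|\le2^j$, where $\phi_0$ takes $|\xi|\le1$. Cauchy–Schwarz gives
$$\|\phi_j\|_\infty\le C2^{-\nu j}\|\phi_j\|,\qquad\|\nabla^2\phi_j\|_\infty\le C2^{(2-\nu)j}\|\phi_j\|.$$
The $h$-th term of $S(\phi)$ is therefore at most $C\sum_j2^{-\min(\nu,2-\nu)|j-h|}\|\phi_j\|$. By Young's inequality, these terms have $\ell^2$ norm at most $C\|\phi\|$. Hence $\sigma_S\le C\sqrt L$. Apply (G3) with $t$ a large multiple of $L$, and take a union bound over the $2^{2LD}$ nested sequences. ∎

## B. Proof of Theorem 1

It suffices to prove $\sum_{h\le L}|I_h(\lambda)|\le CL$ for one small constant $\lambda$. Indeed, every cell of $I_{h+j}(2^{\nu j}\lambda)$ descends from a cell of $I_h(\lambda)$, and there are at most $2^{jd}$ cells of depth less than $j$. The constants in Steps 1–4 do not depend on $\lambda$.

The idea is that a sample with many near-optimal cells can be lowered in many distinguishable ways, each at little cost in likelihood.

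**Step 1: selecting representatives.** Put $S_b=\{x\in\mathcal Y:f(x)\ge f^*-\lambda2^{-\nu b}\}$. Say that a point *blocks* a cell $A$ if it lies in $3A$. Ties between maximisers are broken lexicographically.

Start with $z_0=x^*$ and $b_0=L$. Scan all pairs $(b,A)$ with $h(A)\le b\le L$, by decreasing $b$, then by increasing depth, then in a fixed order. Whenever $A$ meets $S_b$ and no selected point blocks it, make the next selection:
$$A_j=A,\quad z_j=\operatorname{argmax}_Af,\quad a_j=h(A),\quad b_j=b,\quad\ell_j=b_j-a_j+1.$$
Let $q$ be the number of selected cells, and put $m=\sum_{j=1}^q\ell_j$. The selected cells are distinct, and $A_j\in I_{a_j}(\lambda)$.

Call a cell of depth $h$ *covered* if it is blocked by some $z_j$ with $b_j\ge h$. The scanning order gives two facts.

1. Every cell of $I_h(\lambda)$, for $h\le L$, is covered.
2. The parent of $A_j$ is blocked by an earlier point $z_i$. In particular, $b_i\ge b_j$ and $|z_i-z_j|_\infty\le4\cdot2^{-a_j}$.

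Covered cells of depth $h$ lie in the union of the cubes $z_j+[-2^{1-h},2^{1-h}]^d$ with $b_j\ge h$. By fact 2, the cube with index $j\ge1$ adds volume at most $C2^{-hd}\min(1,2^{h-a_j})$ to the earlier cubes. Multiplying by $2^{hd}$ and summing over $h$ gives
$$\sum_{h\le L}|I_h(\lambda)|\le\#\{\text{covered cells}\}\le C(L+m).\tag{6}$$
It remains to show that $\mathbb P(m\ge L)\le Ce^{-cL}$.

**Step 2: a short code.** Build a list of cells during the scan. When $z_j$ is selected, including $j=0$, consider the cells of depth less than $b_j$ that it blocks. Append their unlisted children in a fixed order. By fact 2, each $A_j$ is listed before it is selected. By (6), the list has length at most $Cm$ when $m\ge L$.

The *code* of $f$ records the set of list positions of the selected cells, together with the length $\ell_j$ at each such position. For given $q$ and $m\ge L$, the number of codes is at most
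$$\binom{\lceil Cm\rceil}q\binom mq\le e^{C\sqrt{qm}}.\tag{7}$$

**Step 3: distinguishable shifts.** For each cell $A$, let $\psi_A$ be a rescaled copy of one smooth function, with $0\le\psi_A\le1$, $\psi_A=1$ on $A$, and support in $3A$. Choose
$$t_j\in2\lambda2^{-\nu b_j}\mathbb Z\cap[0,2^{-\nu a_j}],\qquad\phi=\sum\nolimits_jt_j\psi_{A_j}.$$
There are at least $2^{\nu m}(2^{\nu+1}\lambda)^{-q}$ choices of $(t_j)$.

We claim that the code and the function $f-\phi$ determine all the $A_j$ and $t_j$. Note that $\psi_{A_j}(z_i)=0$ for $i<j$. Thus $f-\phi\le f$ with equality at $z_0$, which identifies $z_0$ and $f^*$.

Suppose that the selections and shifts before index $j$ have been recovered. Then the current list is known. Among its marked and unprocessed cells, $A_j$ comes first in the scanning order. This order is known because a cell's depth and recorded length determine its value of $b$. We also know
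$$g_j=f-\sum\nolimits_{i\ge j}t_i\psi_{A_i}.$$
On $A_j$ we have $g_j\le f-t_j$, with equality at $z_j$. So $z_j$ is the lexicographically first maximiser of $g_j$ on $A_j$. Finally,
$$f^*-g_j(z_j)\in[t_j,\ t_j+\lambda2^{-\nu b_j}]$$
determines $t_j$. This proves the claim.

**Step 4: the cost of a shift.** Put $\xi_A=\langle2^{-\nu h(A)}\psi_A,f\rangle$. By Lemma 1, the covariance matrix of any finite set of these variables has norm at most $C$. Hence $\mathbb E\exp(c\sum_{A\in\mathcal T}\xi_A^2)\le2^{|\mathcal T|}$ for every finite set $\mathcal T$ of cells.

There are at most $C^n$ rooted subtrees with $n$ cells. So there is an event $G$, of probability at least $1-e^{-L}$, on which
$$\sum\nolimits_{A\in\mathcal T}\xi_A^2\le C|\mathcal T|\quad\text{for every rooted subtree with }|\mathcal T|\ge L.$$
Apply this to the subtree $\bigcup_{h\le L}I_h(\lambda)$. On $G\cap\{m\ge L\}$, (6) and Cauchy–Schwarz give $|\langle\phi,f\rangle|\le C\sqrt{qm}$. Lemma 1 gives $\|\phi\|^2\le Cq$.

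Fix a code, and let $E$ be the event that $G$ holds and $f$ has this code. Partition $E$ according to $(A_1,\dots,A_q)$, and translate each part by each of its shifts $-\phi$. By Step 3, all these translates are disjoint. Fact (G2) therefore gives
$$1\ge2^{\nu m}(2^{\nu+1}\lambda)^{-q}\,e^{-C\sqrt{qm}}\,\mathbb P(E).$$
Combine this with (7) and the inequality $e^{C\sqrt{qm}}\le2^{\nu m/2}(C')^q$. We obtain
$$\mathbb P(G,\ m\ge L)\le\sum_{m\ge L}\sum_{q\ge1}2^{-\nu m/2}(C\lambda)^q.$$
Taking $C\lambda\le1/2$ completes the proof. ∎

## C. Proof of Theorem 2

**Step 1: seminorms at nearly critical points.** For any point $z$, seminorm $S$, $\tau\le1$ and $u\ge C$,
$$\mathbb P\big(|\nabla f(z)|\le\tau,\ S>u\,\mathbb ES\big)\le C\tau^de^{-cu^2}.\tag{8}$$
To see this, write $f=\tilde f+\sum_i\partial_if(z)\,\chi_i$ by Gaussian regression. Here $\tilde f$ is independent of $\nabla f(z)$, and $\|\chi_i\|\le C$. On $\{|\nabla f(z)|\le1\}$, fact (G3) gives $S(f)\le S(\tilde f)+C\,\mathbb ES(f)$. Jensen's inequality gives $\mathbb ES(\tilde f)\le\mathbb ES(f)$. Now apply (G3) to $\tilde f$, and use the bounded density of $\nabla f(z)$.

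**Step 2: the expansion (3).** Let $f_k$ be the part of $f$ with frequencies $|\xi|\le e^k$, and put $H_k(z)=-\nabla^2f_k(z)$. Writing $|\cdot|$ also for the operator norm, the spectral density gives
$$\mathbb E|H_k(z)|\le C\sqrt k,\qquad\mathbb E|H_{k+1}(z)-H_k(z)|\le C.$$
Define
$$R_k(z)=e^k\sup_{|y|\le e^{-k}}|\nabla f(z+y)-\nabla f(z)+H_k(z)y|.$$
After the rescaling $y=e^{-k}u$, this field has multiplier $i\xi\,(e^{iu\cdot\xi}-1-iu\cdot\xi\,1_{|\xi|\le1})$, against a density at most $C|\xi|^{-4-d}$. Its increments have variance at most $C|u-u'|$. So $\mathbb ER_k(z)\le C$ by (G4).

Next put
$$S_k(z)=\sup_{|y|\le e^{1-k}}\frac{|\nabla f(z+y)-\nabla f(z)+H_k(z)y|}{\max(|y|,e^{-k-w_k})}.$$
Splitting the range of $|y|$ into scales gives
$$S_k(z)\le e\sum_{i=k-1}^{k+w_k}\big(R_i(z)+|H_{i+1}(z)-H_i(z)|\big).$$
Hence $\mathbb ES_k(z)\le Cw_k$.

Take a grid of mesh $\delta=1/\lceil e^{2k}\rceil$. At each grid point, apply (8) to $|H_k(z)|$ and to $S_k(z)$, with $\tau=k^3\delta$ and $u=C\sqrt{\ln k}$. The total failure probability is at most $Ck^{3d}e^{-cu^2}\le Ck^{-2}$.

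By (1), the grid point $z_k$ nearest to $x^*$ satisfies $|\nabla f(z_k)|\le\tau$ for large $k$. Put $H_k=H_k(z_k)$. By Borel–Cantelli, eventually
$$|H_k|\le C\sqrt{k\ln k},\qquad S_k(z_k)\le C\ln^{7/2}k.$$
Moving the base point from $z_k$ to $x^*$ adds an error $O(k^3e^{-2k})=o(e^{-k-w_k})$. This proves (3) and the upper bound in (2).

**Step 3: the curvature is rarely small.** Let $L$ run over the powers of two, and let $\Gamma$ be the grid in $\mathcal Y$ of mesh $\delta=1/\lceil e^{5L}\rceil$. Fix a smooth compactly supported $\psi\ge0$ that equals one on the unit ball. Put
$$\phi_z(x)=L^{-1/2}|x-z|^2\sum_{h=1}^L\psi(2^h(x-z)).$$
Lemma 1 gives $\|\phi_z\|\le C$. We have $\phi_z(x)=\sqrt L\,|x-z|^2$ for $|x-z|\le2^{-L}$, and $\phi_z(x)\ge L^{-1/2}|x-z|^2$ for $|x-z|\le1/2$. Define
$$Y_z(f)=\min\Big\{\frac{f(z)-f(x)}{\phi_z(x)}:x\in\Gamma,\ \phi_z(x)>0\Big\}.$$

Put $\theta=(\ln L)^{-2}$ and $u=C\sqrt{\ln L}$. Let $E_z$ be the event that $z$ is the unique maximiser of $f$ on $\Gamma$, that $Y_z<\theta$, and that $|\langle\phi_z,f\rangle|\le u$.

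On $E_z$, subtracting $t\phi_z$ with $t\ge0$ preserves the grid maximiser and increases $Y_z$ by exactly $t$. The sets $E_z-i\theta\phi_z$, for $z\in\Gamma$ and integers $0\le i\le1/(\theta u)$, are therefore disjoint. By (G2), each has probability at least $c\,\mathbb P(E_z)$. Hence
$$\sum\nolimits_z\mathbb P(E_z)\le C\theta u\le C(\ln L)^{-3/2},$$
which is summable over the powers of two.

Now let $z$ be the grid maximiser. It tends to $x^*$, so it is eventually interior. Each partial derivative then vanishes within distance $\delta$ of $z$, and (1) gives $|\nabla f(z)|\le L^3\delta$. By (8), a union bound and Borel–Cantelli, eventually $|\langle\phi_z,f\rangle|\le u$. Consequently $Y_z\ge\theta$ for all large $L$.

**Step 4: passing to $x^*$.** Let $x'$ be the grid point nearest to $x^*$. By (1) and Step 3,
$$\theta L^{-1/2}|x'-z|^2\le f(z)-f(x')\le f^*-f(x')\le CL^2\delta^2.$$
So $|z-x^*|\le L^2\delta$ for large $L$.

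Let $L\le k\le2L$ and $|y|=e^{-k}$. Rounding $x^*+y$ to the grid gives
$$f^*-f(x^*+y)\ge\theta\sqrt L\,(e^{-k}-2L^2\delta)^2-C\delta\ge\tfrac12\theta\sqrt L\,|y|^2.$$
Integrating (3) bounds the left side by $\frac12y^{\top}H_ky+|y|^2\ln^4k$. The lower bound in (2) follows. ∎

## D. Proof of Theorem 3(b)

Fix a face of dimension $d\ge1$, and let $T$ be its direction space. Let $\hat x$ be the best of the $N$ evaluated points. With $C_0$ a large constant, put
$$L=\lceil C_0N/(\ln N)^{d/(2\nu)}\rceil,\qquad\varepsilon=2^{-2\nu L}.$$

**Step 1: unexplored balls.** For $L<h\le2L$, consider the shell $\{x:2^{-h-1}<|x-\hat x|_\infty\le2^{-h}\}$. Call $h$ *sparse* if this shell contains at most $4N/L$ evaluated points. At least $3L/4$ levels are sparse.

For $j\ge3$, each shell contains at least $c2^{jd}$ disjoint balls of radius $\rho_h=2^{-h-j}$ centred on $\hat x+T$. Take the least such $j$ with $c2^{jd}>4N/L$. Every sparse shell then contains a ball with no evaluated point, and we let $z_h$ be its centre. These choices are $\mathcal F_N$-measurable. For large $N$,
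$$2^{\nu j}\le CC_0^{-\nu/d}\sqrt{\ln L}.\tag{9}$$

**Step 2: independent fluctuations.** Let $\phi_h$ be a bump of height $\rho_h^\nu$ at $z_h$, supported in its ball. Apply (G1) to $\sum a_h\phi_h$ and use Lemma 1. This gives
$$\operatorname{Var}\Big(\sum a_h\rho_h^{-\nu}f(z_h)\Bigm|\mathcal F_N\Big)\ge c_2^2\sum a_h^2$$
for a constant $c_2>0$. For sparse $h$, put
$$X_h=\frac{f(z_h)-f(\hat x)-\varepsilon}{c_2\rho_h^\nu}.$$
Given $\mathcal F_N$, the vector $(X_h)$ has the law of $(M_h+\xi_h)$, where the $\xi_h$ are independent standard normals, independent of $(M_h)$.

Put $a=\frac12\sqrt{\ln L}$. Let $E_N$ be the event that all $X_h\le0$ and at least $L/2$ of them are at least $-a$. Condition on $(M_h)$ and take $L$ large.

- If at least $L/4$ of the $M_h$ are at least $-2a$, then $E_N$ has probability at most $(1-\mathbb P(\xi_h>2a))^{L/4}\le e^{-L^{1/3}}$.
- Otherwise, $E_N$ requires $\xi_h\ge a$ for at least $L/4$ indices. This has probability at most $2^Le^{-a^2L/8}\le e^{-L}$.

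These bounds are summable in $N$ and do not depend on the algorithm. So almost surely, for all large $N$, the event $E_N$ fails and the conclusion of Lemma 2(b) holds.

**Step 3: small regret forces $E_N$.** Suppose that $x^*$ is in the relative interior of the face and that $r_N\le\varepsilon$ for infinitely many $N$. Along these $N$ we have $\hat x\to x^*$. So eventually both $z_h$ and $2\hat x-z_h$ lie in $\mathcal X$, where $f\le f(\hat x)+\varepsilon$. In particular, all $X_h\le0$.

By Lemma 2(b), at least $L/2$ sparse levels have $W_h(\hat x)\le4C_1$. At these levels,
$$f(z_h)\ge2f(\hat x)-f(2\hat x-z_h)-4C_12^{-\nu h}\ge f(\hat x)-\varepsilon-4C_12^{-\nu h}.$$
Since $\varepsilon\le2^{-\nu h}$, this gives $X_h\ge-C2^{\nu j}$. By (9), $X_h\ge-a$ if $C_0$ is large enough. Thus $E_N$ occurs, a contradiction. Hence $r_N>2^{-2\nu L}$ for all large $N$. ∎

## E. Proof of Theorem 4

**Step 1: the active face.** Fix a face of dimension $d\ge0$ and a coordinate that is constant on it. Suppose that the derivative in this coordinate and the $d$ tangential derivatives all vanish at one point of the face. By (1), every sufficiently fine grid of mesh $\delta$ on the face then has a point where these derivatives are $O(\delta\ln^2(1/\delta))$. They are $d+1$ independent nondegenerate Gaussians, so this has probability at most
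$$C\delta^{-d}\big(\delta\ln^2(1/\delta)\big)^{d+1}\to0.$$

Thus almost surely every normal derivative at $x^*$ is nonzero and points out of $\mathcal X$. Let $\mathcal Y$ be the face of $x^*$, and write $\pi=\Pi_{\mathcal Y}$. Near $x^*$ we have $f(x)\le f(\pi x)$ on $\mathcal X$, so (4) gives
$$f^*-f(x)\ge|\pi x-x^*|^2.\tag{10}$$

The copy of Algorithm 2 on $\mathcal X$ evaluates a dense set. Its points $y_0+g(y_0)$ therefore tend to $x^*+\nabla f(x^*)$, and the active face is eventually $\mathcal Y$. The other copies use $O(\sqrt N\ln N)$ of the first $N$ evaluations, which does not affect (a). From now on, gradients are tangential to $\mathcal Y$.

**Step 2: one cycle.** In the copy on $\mathcal Y$, we have $y_0\to x^*$ and $s\to0$. Take $j$ large. By (1), $|g-\nabla f|\le\epsilon_j^{1/2}\le s^2$. By (4), $|y_0-x^*|\le s$.

Put $k=k_j=\lfloor\ln(1/(3s))\rfloor$. The Hessian stencil lies within $3s\le e^{-k}$ of $x^*$. Writing second differences as integrals of gradient differences, (3) gives $|B-H_k|\le C\ln^4k$. By (2), $|B^{-1}|\le2k^{-1/2}\ln^3k$.

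Before projection, the next error is
$$B^{-1}\big[(B-H_k)(y_l-x^*)+H_k(y_l-x^*)+g(y_l)\big].$$
Put $\eta=k^{-1/2}\ln^8k$. As long as $|y_l-x^*|\le e^{-k}$, (3) gives
$$|y_{l+1}-x^*|\le\eta\max(|y_l-x^*|,e^{-k-w_k}).$$
Since $\ln k\le m\le\ln k+2$, we have $\eta^m\ge e^{-w_k}$. By induction, $|y_m-x^*|\le\rho$, where $\rho=\eta^me^{-k}$.

The next cycle starts from a point at least as good as $y_m$. By (4), that point is within $\sqrt{2k}\,\rho$ of $x^*$, and its gradient has norm at most $k^2\rho$. The next value of $s$ is thus at most $2\max(k^2\rho,\epsilon_{j+1}^{1/4})$. Therefore
$$k_{j+1}\ge\min\{k_j+m\ln(1/\eta)-3\ln k_j,\ cj^2\}.\tag{11}$$

**Step 3: proof of (a).** Let $N_j$ count this copy's evaluations before cycle $j$. From (11) and $s\ge\epsilon_j^{1/4}$, eventually $j/2\le k_j\le Cj^2$ and $j\le N_j\le Cj\ln j$.

Since $N_{j+1}-N_j=m(d+1)+O(1)$ and $m\ge\ln k_j$, the increment in the first term of (11) is at least
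$$(N_{j+1}-N_j)\Big(\frac{\ln N_j}{2(d+1)}-C\ln\ln N_j\Big).$$
The second term $cj^2$ eventually exceeds $N_{j+1}\ln N_{j+1}$. Induction gives
$$k_j\ge\frac{N_j\ln N_j}{2(d+1)}-CN_j\ln\ln N_j$$
for large $j$. By (4), the regret of $y_0$ in cycle $j$ is at most $k_je^{-2k_j}$. A cycle has length $O(\ln j)$, so (a) follows.

**Step 4: the gradient at the next query is uncertain.** Now take any algorithm. Fix a face of dimension $d\ge1$, with projection $\pi$, and put $p_n=\pi x_n$. Let $\rho_n$ be the $(d+1)$-th smallest of the distances $|p_n-p_i|$, $i<n$, capped at one. For $n\le d+1$, put $\rho_n=1$.

Suppose that $\rho_n>0$. The open ball in $\mathbb R^D$ with centre $p_n$ and radius $\rho_n$ contains at most $d$ earlier queries. Their projections lie on a hyperplane of the face. So there is an affine function $\ell$, with unit tangential gradient $v_n$, that vanishes at these queries and satisfies $|\ell(p_n)|\le\rho_n$.

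Let $\psi$ be a smooth cutoff supported in the open unit ball and equal to one near zero. The function
$$\phi(x)=\rho_n\,\ell(x)\,\psi\big((x-p_n)/\rho_n\big)$$
vanishes at all earlier queries and has $\partial_{v_n}\phi(p_n)=\rho_n$. Since $\nu=2$, Lemma 1 at the nearest dyadic scale gives $\|\phi\|\le C$. By (G1), the variable $\partial_{v_n}f(p_n)$ has standard deviation at least $c\rho_n$ given $\mathcal F_{n-1}$.

Put $Z_n=\min(1,|\partial_{v_n}f(p_n)|/\rho_n)$, with $Z_n=1$ if $\rho_n=0$. Then $\mathbb P(Z_n\le t\mid\mathcal F_{n-1})\le Ct$, so $\mathbb E[Z_n^{-1/2}\mid\mathcal F_{n-1}]\le C$. Markov's inequality gives
$$\prod_{n\le N}Z_n\ge e^{-CN}\tag{12}$$
with probability at least $1-e^{-N}$, whatever the algorithm. Hence (12) holds almost surely for all large $N$.

**Step 5: proof of (b).** Suppose that $x^*$ is in the relative interior of this face. Put
$$e_n=\max(|p_n-x^*|,N^{-N}),\qquad\bar e_n=\min(1,e_1,\dots,e_n),$$
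with $\bar e_n=1$ for $n\le0$. Let $\Omega=\sqrt N\ln^2N$. By (4) and the boundedness of the gradient, for large $N$ we have $|\nabla f(p_n)|\le\Omega e_n$ for all $n\le N$. Thus $\rho_n\le\Omega e_n/Z_n$.

For $n>d+1$, one of the $d+1$ earlier points nearest to $p_n$ has index at most $n-d-1$. By the triangle inequality,
$$\bar e_{n-d-1}\le2e_n+\rho_n\le3\Omega\,e_n/Z_n.\tag{13}$$
This also holds when $\rho_n=1$, and so for all $n\le N$.

If $\bar e_N<1$, apply (13) at an index $n\le N$ that attains $\bar e_N$. Then apply it at an index that attains $\bar e_{n-d-1}$, and continue until the minimum equals one. This uses at most $\lceil N/(d+1)\rceil$ distinct indices. By (12),
$$\ln(1/\bar e_N)\le\Big\lceil\frac N{d+1}\Big\rceil\ln(3\Omega)+CN\le\frac{N\ln N}{2(d+1)}+CN\ln\ln N.$$
In particular $\bar e_N>N^{-N}$, so the truncation is inactive and $|p_n-x^*|\ge\bar e_N$ for all $n\le N$.

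By (10), queries near $x^*$ have regret at least $\bar e_N^{\,2}$. All other queries have regret bounded away from zero. This proves (b). ∎
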